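# A Short Proof of the Utility Bound for Differentially Private AUC Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objective perturbation is a standard way of training a linear scoring rule on sensitive data. For AUC maximization, Wang, Yang, Lei, Ying and Zhang bounded its excess population risk, with high probability, by $O(\max\{\frac{d}{n\epsilon},\frac1{\sqrt n}\})$ for $\epsilon$-differential privacy and by $O(\max\{\frac{\sqrt{d\log(1/\delta)}}{n\epsilon},\frac1{\sqrt n}\})$ for $(\epsilon,\delta)$-differential privacy. We give a short, self-contained proof of their theorem, with the same algorithm and parameters and with explicit constants. The quadratic term supplied by strong convexity is kept inside the supremum of the empirical process, so that one exponential moment controls the whole parameter space. No peeling, union bound or bounded-differences inequality is needed. The resulting bound holds for all realizations of the noise at once.

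*Keywords:* Differential privacy, AUC maximization, Objective perturbation, Offset empirical process

## 1. Introduction

When one class is much rarer than the other, a scoring rule is commonly judged by the area under its ROC curve (AUC). Maximizing the AUC leads to an empirical risk that averages over all positive–negative pairs, and these pairs are dependent. If the records are confidential, one may add a random linear term to the regularized risk before minimizing it. This method is called objective perturbation [2, 3].

The main result of Wang et al. [1, Theorem 5] bounds the excess population risk of this method. The bound is averaged over the noise and holds with high probability over the sample. Since the noise is unbounded, the output is not confined to any ball. Their proof therefore cuts the parameter space into infinitely many shells, applies McDiarmid's inequality and a Rademacher bound in each shell, and sums the results. An error decomposition through two auxiliary minimizers then transfers the estimate to the private output.

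We treat the whole space in one step. The paper makes the following contributions.

- We prove both parts of [1, Theorem 5] from first principles (Theorem 2). The only general probabilistic inequalities we quote are those of Jensen and Markov. The symmetrization and contraction steps and the treatment of dependent pairs are all proved here.
- The proof passes through a stronger statement (Theorem 1), which holds simultaneously for every noise vector and needs no smoothness.
- The same estimate yields the fast rate for regularized objectives on which [1] relies. With a smaller regularization parameter, it also improves the dependence on the class imbalance.

**Related Work.** The analysis in [1] adapts the fast rate of Sridharan, Shalev-Shwartz and Srebro [4], which rests on peeling [5]. The same result underlies the pointwise analysis in [2] and the recent one of Watkins and Arora [6]. Algorithmic stability gives bounds in expectation over the sample [7], and such bounds are also known for private pairwise learning [8]. High-probability bounds from stability carried an extra factor $\log n$ [9] until Nguyen-Cung and Nguyen removed it through a new moment inequality [10, 11]. The proof in [11] uses Hoeffding decompositions, a weak-type estimate and interpolation.

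The closest precedent for our method is the work of Lecué and Rigollet [12] on aggregation. They apply symmetrization and contraction to the Laplace transform of a penalized supremum, and we take this idea from them; see also [13]. Liang, Rakhlin and Sridharan [14] used quadratic offsets for localization, and evaluated the offset supremum of a linear class in closed form. The reduction to disjoint pairs is due to Hoeffding [15, Section 5]. Lemma 2 is an exponential case of the Ledoux–Talagrand contraction principle [16, Theorem 4.12], in the penalized form used in [12]. Our last moment comparison is the classical proof of Khintchine's inequality. What we add is a combination of these devices that reaches the theorem of [1] directly and is short enough for each of them to be proved in full.

**Organization of the Paper.** Section 2 describes the problem and the algorithm. Section 3 states the key lemma and deduces the utility bound. Section 4 gives further consequences and compares the proofs, and Section 5 concludes. The key lemma is proved in the Appendix.

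## 2. Problem Formulation and Notations

Let $\mathcal X\subset\mathbb R^d$ have Euclidean diameter $D\in(0,\infty)$. Let $S=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution on $\mathcal X\times\{\pm1\}$, with $n_+\ge1$ positive and $n_-\ge1$ negative examples. Put
$$m=\min\{n_+,n_-\},\qquad \rho=\frac{n_+}{n},\qquad \kappa=\frac1{n_+}+\frac1{n_-}=\frac{n}{n_+n_-}=\frac{1}{\rho(1-\rho)n}.$$

We condition on the labels throughout. The quantities above are then constants, and the inputs are independent with the class-conditional laws $P_+$ and $P_-$. Our probability bounds hold for each label sequence containing both classes, so they remain true after averaging over these sequences.

Let $\mu$ be the law of $u=x-x'$, where $x\sim P_+$ and $x'\sim P_-$ are independent. Thus $\|u\|\le D$. For a loss $\ell:\mathbb R\to\mathbb R$, the population and empirical risks are
$$\mathcal R(w)=\mathbb E_{u\sim\mu}\,\ell(w^Tu),\qquad \mathcal R_S(w)=\frac1{n_+n_-}\sum_{i:\,y_i=1}\ \sum_{j:\,y_j=-1}\ell\big(w^T(x_i-x_j)\big).$$

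The algorithm below is designed for a convex, twice differentiable, $L$-Lipschitz loss whose derivative is $\beta$-Lipschitz.

> **Algorithm 1** (Objective perturbation, [1, Algorithm 2])
>
> **Inputs:** $S$, parameters $\lambda,\epsilon,L>0$ and $\beta\ge0$, and $\delta\in(0,1)$ in case (b).
>
> 1. Set $\epsilon'=\epsilon-n\log\big(1+\frac{\beta D^2}{n_+n_-\lambda}\big)$ and $\Delta=0$.
> 2. If $\epsilon'\le0$, reset $\epsilon'=\epsilon/2$ and $\Delta=\frac{\beta D^2}{n_+n_-(e^{\epsilon/(2n)}-1)}-\lambda$.
> 3. Draw $b\in\mathbb R^d$ as follows.
>    - (a) For $\epsilon$-DP, use the density proportional to $e^{-\|b\|/\gamma}$, where $\gamma=2\kappa LD/\epsilon'$.
>    - (b) For $(\epsilon,\delta)$-DP, use $\mathcal N(0,\sigma^2I)$, where $\sigma=\big(2\sqrt{2\log(1/\delta)}+\sqrt{2\epsilon'}\big)\kappa LD/\epsilon'$.
> 4. Return $w_{\rm priv}=\arg\min_w\big\{\mathcal R_S(w)+\frac{\lambda+\Delta}2\|w\|^2+b^Tw\big\}$.

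In the utility theorem, the two privacy notions serve only to select the law of $b$. The privacy of the algorithm is a separate claim [1, Theorem 2], which we neither use nor reprove.

## 3. Generalization Performance

All the probability in the argument is contained in one lemma.

**Lemma 1.** *Let $\ell$ be $L$-Lipschitz, not necessarily convex. Fix $v\in\mathbb R^d$, $\lambda>0$ and $\xi\in(0,1)$. With probability at least $1-\xi$, every $w\in\mathbb R^d$ satisfies*
$$\mathcal R(w)-\mathcal R(v)\le \mathcal R_S(w)-\mathcal R_S(v)+\frac\lambda2\|w-v\|^2+\frac{8L^2D^2}{\lambda m}\log\frac{\sqrt2}{\xi}.\tag{1}$$

The proof is given in Appendix B.

### 3.1. A Bound for All Perturbations

The first three terms on the right of (1) are exactly what strong convexity controls at a regularized minimizer.

**Theorem 1.** *Let $\ell$ be convex and $L$-Lipschitz. Fix $v\in\mathbb R^d$, $\lambda>0$ and $\xi\in(0,1)$, and let $w_b$ minimize $\mathcal R_S(w)+\frac\lambda2\|w\|^2+b^Tw$. With probability at least $1-\xi$, every $b\in\mathbb R^d$ satisfies*
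$$\mathcal R(w_b)-\mathcal R(v)\le\frac{\|\lambda v+b\|^2}{2\lambda}+\frac{8L^2D^2}{\lambda m}\log\frac{\sqrt2}{\xi}.\tag{2}$$

*Proof.* Up to an additive constant, the objective is the $\lambda$-strongly convex function $F(w)=\mathcal R_S(w)+\frac1{2\lambda}\|\lambda w+b\|^2$. Therefore
$$\mathcal R_S(w_b)+\frac\lambda2\|w_b-v\|^2\le F(w_b)+\frac\lambda2\|w_b-v\|^2\le F(v)=\mathcal R_S(v)+\frac{\|\lambda v+b\|^2}{2\lambda}.$$
Insert this into (1) with $w=w_b$. □

### 3.2. Utility of Objective Perturbation

It remains to substitute the parameters of the algorithm.

**Theorem 2** ([1, Theorem 5], with explicit constants). *Let $\ell$ be convex and $L$-Lipschitz, let $w^*\neq0$ minimize $\mathcal R$, and let $\xi\in(0,1)$. Define*
$$A=\begin{cases}d&\text{in case (a)},\\ \big(\sqrt{\log(1/\delta)}+\sqrt\epsilon\big)\sqrt d&\text{in case (b)},\end{cases}\qquad K=\sqrt{A^2+n\epsilon^2\log(1/\xi)}.$$
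*Suppose that Algorithm 1 is run with*
$$\beta\le\frac{LK}{2D\|w^*\|},\qquad\lambda=\frac{\kappa LDK}{\epsilon\|w^*\|}.\tag{3}$$
*Then, with probability at least $1-\xi$,*
$$\mathbb E_b[\mathcal R(w_{\rm priv})]-\inf_{w\in\mathbb R^d}\mathcal R(w)\le\sqrt2\,C_\xi\,\frac{LD\|w^*\|}{\rho(1-\rho)}\max\Big\{\frac A{\epsilon n},\sqrt{\frac{\log(1/\xi)}n}\Big\}.\tag{4}$$
*Here $C_\xi=\frac12+\max\big\{16,\,2+\frac{\log2}{\log(1/\xi)}\big\}$. In particular, $C_\xi=16.5$ for all $\xi\le0.95$.*

*Proof.* By (3),
$$n\log\Big(1+\frac{\beta D^2}{n_+n_-\lambda}\Big)\le\frac{\kappa\beta D^2}\lambda\le\frac\epsilon2 .$$
Hence $\Delta=0$, $\epsilon'\ge\epsilon/2$ and $w_{\rm priv}=w_b$.

In case (a), $\|b\|$ has the Gamma law with shape $d$ and scale $\gamma\le4\kappa LD/\epsilon$, so $\mathbb E\|b\|^2=d(d+1)\gamma^2\le 2d^2\gamma^2$. In case (b), $\mathbb E\|b\|^2=d\sigma^2$ and $\sigma\le\big(4\sqrt{2\log(1/\delta)}+2\sqrt\epsilon\big)\kappa LD/\epsilon$. In both cases,
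$$\mathbb E\,b=0,\qquad\mathbb E\|b\|^2\le32\,(\kappa LDA/\epsilon)^2 .$$

Take $v=w^*$ in (2) and average over $b$. Since $n\kappa\ge4$, we have $1/m\le\kappa\le n\kappa^2/4$, and so
$$\mathbb E_b[\mathcal R(w_{\rm priv})]-\mathcal R(w^*)\le\frac\lambda2\|w^*\|^2+\frac{(\kappa LD)^2}{\lambda\epsilon^2}\Big[16A^2+2n\epsilon^2\log\frac{\sqrt2}\xi\Big].\tag{5}$$
The bracket is at most $(C_\xi-\frac12)K^2$. By the choice of $\lambda$, the right side of (5) is therefore at most
$$C_\xi\lambda\|w^*\|^2=C_\xi\,\frac{LD\|w^*\|}{\rho(1-\rho)}\sqrt{\frac{A^2}{\epsilon^2n^2}+\frac{\log(1/\xi)}n}.$$
This implies (4). □

**Remark 1.** Cases (a) and (b) of Theorem 2 are parts (a) and (b) of [1, Theorem 5], whose choice of $\lambda$ also presupposes $w^*\ne0$. The conditions (3) are those derived in [1, Appendix C.5]. The printed statement of part (a) has $d$ in place of $d^2$ in the condition on $\beta$. That condition is more restrictive, so it is covered too.

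**Remark 2.** The $O(\cdot)$ in [1] has to be read with $\xi$ bounded away from $1$, because no absolute constant works in (4) as $\xi\to1$. To see this, take $d=n_+=n_-=1$ and the logistic loss, and let $u=1$ or $u=-1$ with probabilities $2/3$ and $1/3$. Let $\epsilon\to\infty$ with $\log(1/\xi)=1/\epsilon$. The condition on $\beta$ eventually holds, while $\lambda$, $\mathbb E\|b\|^2$ and the maximum in (4) tend to $0$. Since $\mathcal R_S(w)=\ell(\pm w)$ has no stationary point, $|w_{\rm priv}|\to\infty$ in probability. The left side of (4) thus tends to infinity for both possible samples.

## 4. Discussion

### 4.1. Further Consequences

**Fast rates for regularized objectives.** Let $\ell$ be convex and $L$-Lipschitz. Write $\mathcal R^\lambda=\mathcal R+\frac\lambda2\|\cdot\|^2$ and $\mathcal R_S^\lambda=\mathcal R_S+\frac\lambda2\|\cdot\|^2$, and let $w_\lambda$ minimize $\mathcal R^\lambda$. Given $\tau\in(0,1)$, apply Lemma 1 with $v=w_\lambda$ and with $(1-\tau)\lambda$ in place of $\lambda$. Since $\frac\lambda2\|w-w_\lambda\|^2\le\mathcal R^\lambda(w)-\mathcal R^\lambda(w_\lambda)$, with probability at least $1-\xi$ every $w$ satisfies
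$$\mathcal R^\lambda(w)-\mathcal R^\lambda(w_\lambda)\le\frac1\tau\big(\mathcal R_S^\lambda(w)-\mathcal R_S^\lambda(w_\lambda)\big)+\frac{8L^2D^2\log(\sqrt2/\xi)}{\tau(1-\tau)\lambda m}.$$
For Lipschitz losses this is [1, Lemma 3], with the factor $n^3/(n_+n_-)^2$ reduced to $1/m$.

**Class imbalance.** Let $\xi\le1/2$, and suppose that (3) holds with $K$ replaced by the smaller number $K_0=\sqrt{A^2+m\epsilon^2\log(1/\xi)}$. If we use $1/m\le m\kappa^2$ in deriving (5), the bracket becomes $16A^2+8m\epsilon^2\log(\sqrt2/\xi)\le16K_0^2$. As $\kappa\le2/m$, with probability at least $1-\xi$,
$$\mathbb E_b[\mathcal R(w_{\rm priv})]-\mathcal R(w^*)\le33\,LD\|w^*\|\sqrt{\frac{A^2}{\epsilon^2m^2}+\frac{\log(1/\xi)}m}.$$
For $\rho\le1/2$, the sampling term improves from $1/(\rho\sqrt n)$ to $1/\sqrt{\rho n}$, at the price of a stricter condition on $\beta$.

**Pointwise losses.** For the empirical risk $\frac1n\sum_i\ell(y_iw^Tx_i)$, the vectors $u_i=y_ix_i$ are already i.i.d., so we need neither condition on the labels nor select pairs. Lemma 1 and Theorem 1 then hold with $m=n$ and $D=\sup_{x\in\mathcal X}\|x\|$.

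### 4.2. Comparison with the Peeling Argument

Both proofs use disjoint pairs, symmetrization and contraction. Table 1 shows where they differ.

| Task | Proof in [1], following [4] | Present proof |
|---|---|---|
| Unbounded parameter space | Infinitely many shells, a union bound and a tuned base level | Completing a square |
| High probability | McDiarmid's inequality in each shell | Markov's inequality, once |
| Dependent pairs | A quoted lemma on U-statistics | The Jensen step that also introduces the second sample |
| Removing the loss | A quoted contraction lemma | The inequality $(M-p)(M-q)\ge0$ |
| Reaching $w_{\rm priv}$ | Two auxiliary minimizers and a perturbation estimate | Direct comparison with $w^*$ |

Table 1: The steps of the two proofs.

The stability bounds of [9, 11] apply to general convex losses. Our proof, like those of [1, 4], uses the fact that the loss depends on $w$ through an inner product.

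## 5. Conclusion

We derived the utility theorem of [1] from one exponential moment and one application of strong convexity. The argument gives explicit constants and controls all perturbations on a single event. It would be interesting to find an equally short proof for convex pairwise losses that are not functions of an inner product.

## References

[1] P. Wang, Z. Yang, Y. Lei, Y. Ying, H. Zhang, Differentially private empirical risk minimization for AUC maximization, Neurocomputing 461 (2021) 419–437.

[2] K. Chaudhuri, C. Monteleoni, A. D. Sarwate, Differentially private empirical risk minimization, Journal of Machine Learning Research 12 (2011) 1069–1109.

[3] D. Kifer, A. Smith, A. Thakurta, Private convex empirical risk minimization and high-dimensional regression, in: Conference on Learning Theory, 2012.

[4] K. Sridharan, S. Shalev-Shwartz, N. Srebro, Fast rates for regularized objectives, in: Advances in Neural Information Processing Systems 21, 2008, pp. 1545–1552.

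[5] P. L. Bartlett, O. Bousquet, S. Mendelson, Local Rademacher complexities, The Annals of Statistics 33 (2005) 1497–1537.

[6] A. Watkins, R. Arora, Differential privacy of gradient descent on perturbed objectives, arXiv:2610.02716 (2026).

[7] R. Bassily, V. Feldman, K. Talwar, A. Thakurta, Private stochastic convex optimization with optimal rates, in: Advances in Neural Information Processing Systems, 2019.

[8] Z. Xue, S. Yang, M. Huai, D. Wang, Differentially private pairwise learning revisited, in: International Joint Conference on Artificial Intelligence, 2021, pp. 3242–3248.

[9] Y. Klochkov, N. Zhivotovskiy, Stability and deviation optimal risk bounds with convergence rate $O(1/n)$, in: Advances in Neural Information Processing Systems, 2021.

[10] T. Nguyen-Cung, B. T. Nguyen, Logarithmic-free moment and generalization bounds for uniformly stable algorithms, arXiv:2608.09870 (2026).

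[11] T. Nguyen-Cung, B. T. Nguyen, Algorithmic stability I: Concentration in Hilbert space, arXiv:2611.39677 (2026).

[12] G. Lecué, P. Rigollet, Optimal learning with Q-aggregation, The Annals of Statistics 42 (2014) 211–224.

[13] V. Kanade, P. Rebeschini, T. Vaškevičius, Exponential tail local Rademacher complexity risk bounds without the Bernstein condition, arXiv:2202.11461 (2022).

[14] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: Localization through offset Rademacher complexity, in: Conference on Learning Theory, 2015.

[15] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[16] M. Ledoux, M. Talagrand, Probability in Banach Spaces: Isoperimetry and Processes, Springer, 1991.

## Appendix

Below, $s_1,\dots,s_m$ are independent uniform signs, independent of all other random variables.

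### A. A Technical Lemma

**Lemma 2.** *Let $a,\phi_1,\dots,\phi_m,h_1,\dots,h_m$ be real functions on $\mathbb R^d$ such that, for all $i,w,w'$,*
$$|\phi_i(w)|\le|h_i(w)|,\qquad|\phi_i(w)-\phi_i(w')|\le|h_i(w)-h_i(w')|.$$
*Then*
$$\mathbb E\sup_we^{a(w)+\sum_is_i\phi_i(w)}\le\mathbb E\sup_we^{a(w)+\sum_is_ih_i(w)}.$$

*Proof.* We replace $\phi_i$ by $h_i$ one index at a time, conditioning on the other signs and absorbing their terms into $a$. It thus suffices to treat $m=1$.

Let $M_\pm=\sup_we^{a(w)\pm h(w)}$ and $M=\max\{M_+,M_-\}$. We may assume $M<\infty$. For arbitrary $w,w'$, put $p=e^{a(w)+\phi(w)}$ and $q=e^{a(w')-\phi(w')}$. The two hypotheses give, respectively,
$$p,q\le M,\qquad pq\le e^{a(w)+a(w')+|h(w)-h(w')|}\le M_+M_- .$$
Since $(M-p)(M-q)\ge0$,
$$p+q\le M+\frac{pq}M\le M+\frac{M_+M_-}{M}=M_++M_- .$$
Take the supremum over $w$ and $w'$, and divide by $2$. □

### B. Proof of Lemma 1

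*Proof.* Put $t=\lambda m/(8L^2D^2)$ and
$$Z=\sup_{w\in\mathbb R^d}\Big\{\mathcal R(v+w)-\mathcal R(v)-\mathcal R_S(v+w)+\mathcal R_S(v)-\frac\lambda2\|w\|^2\Big\}.$$
By Markov's inequality, it suffices to show that $\mathbb E\,e^{tZ}\le\sqrt2$.

For $u\in\mathbb R^d$ and continuous $g:\mathbb R^d\to\mathbb R$, define
$$f_u(w)=\ell\big((v+w)^Tu\big)-\ell(v^Tu),\qquad\Phi(g)=\sup_w\exp\Big(t\,g(w)-\frac{t\lambda}2\|w\|^2\Big).$$
The functional $\Phi$ is convex, being a supremum of convex functionals. By continuity, all suprema may be taken over $\mathbb Q^d$, so they are measurable.

**Step 1: Symmetrization.** Draw $m$ positive indices $I_1,\dots,I_m$ and, independently, $m$ negative indices $J_1,\dots,J_m$, each uniformly without replacement. Set $u_i=x_{I_i}-x_{J_i}$. The pairs are disjoint, so $u_1,\dots,u_m$ are i.i.d. with law $\mu$. Given $S$, on the other hand, each $(I_i,J_i)$ is uniform over all positive–negative pairs. Hence, if $u_1',\dots,u_m'$ is a fresh i.i.d. sample from $\mu$,
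$$e^{tZ}=\Phi\Big(\mathbb E\Big[\frac1m\sum_i(f_{u_i'}-f_{u_i})\,\Big|\,S\Big]\Big).$$
It follows that
$$\mathbb E\,e^{tZ}\le\mathbb E\,\Phi\Big(\frac1m\sum_i(f_{u_i'}-f_{u_i})\Big)=\mathbb E\,\Phi\Big(\frac1m\sum_is_i(f_{u_i'}-f_{u_i})\Big)\le\mathbb E\,\Phi\Big(\frac2m\sum_is_if_{u_i}\Big).\tag{6}$$
The first step is Jensen's inequality, applied for each $w$. The equality holds because exchanging $u_i$ and $u_i'$ preserves the joint law. The last step is convexity of $\Phi$ at the midpoint of $\frac2m\sum_is_if_{u_i'}$ and $-\frac2m\sum_is_if_{u_i}$, both of which are distributed as $\frac2m\sum_is_if_{u_i}$.

**Step 2: Completing the square.** We have $f_u(0)=0$ and $|f_u(w)-f_u(w')|\le L|(w-w')^Tu|$. Given the $u_i$, Lemma 2 therefore applies with
$$a(w)=-\frac{t\lambda}2\|w\|^2,\qquad\phi_i=\frac{2t}mf_{u_i},\qquad h_i(w)=\frac{2tL}mw^Tu_i .$$
With $V=\sum_is_iu_i$, inequality (6) becomes
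$$\mathbb E\,e^{tZ}\le\mathbb E\exp\Big(t\sup_w\Big\{\frac{2L}mw^TV-\frac\lambda2\|w\|^2\Big\}\Big)=\mathbb E\exp\Big(\frac{2tL^2\|V\|^2}{\lambda m^2}\Big)=\mathbb E\exp\Big(\frac{\|V\|^2}{4mD^2}\Big).\tag{7}$$

**Step 3: Comparison with a Gaussian.** Let $G,G_1,\dots,G_m$ be independent standard normal variables. For any indices,
$$0\le\mathbb E[s_{i_1}\cdots s_{i_{2k}}]\le\mathbb E[G_{i_1}\cdots G_{i_{2k}}].$$
Indeed, both expectations vanish if some index occurs an odd number of times. Otherwise the first equals $1$ and the second is at least $1$. Expanding $\|V\|^{2k}=\big(\sum_{i,j}s_is_j\,u_i^Tu_j\big)^k$ and using $|u_i^Tu_j|\le D^2$, we get
$$\mathbb E\|V\|^{2k}\le D^{2k}\,\mathbb E(G_1+\dots+G_m)^{2k}=(mD^2)^k\,\mathbb E\,G^{2k}.$$
Summing the exponential series in (7) gives $\mathbb E\,e^{tZ}\le\mathbb E\,e^{G^2/4}=\sqrt2$. □
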